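\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bO}{\boldsymbol{O}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\err}{\mathrm{err}}

\title{A universal reduction of rerandomized experiments to simple randomization, with sharp sample-size cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rerandomization balances covariates by making treatment assignments dependent, and its large-sample theory has been built one class of estimators at a time. In this paper, we prove a reduction that applies to all statistical procedures at once. We give an explicit rule, blind to outcomes, that deletes a vanishing fraction of the individuals in a rerandomized experiment. The remaining data are asymptotically indistinguishable, in total variation, from an experiment run by independent coin flips. For $n$ individuals, equal allocation, and $q$ covariates with leverages of order $q/n$, any number of deletions of larger order than $\sqrt{nq\log(2q)}$ suffices, even when the acceptance probability is exponentially small in $q$. The rule does not use the balance threshold, so it also covers data-driven thresholds and best-choice rerandomization. We prove that no transformation of the data can improve this order in general, and that the range $q\log q=o(n)$ is sharp. Matching bounds are obtained for stratified rerandomization. As one application, debiased machine learning on the retained data is efficient in this range, under assumptions on the learners that concern only independent sampling.
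\end{abstract}

\section{Introduction}

Rerandomization \citep{morgan} redraws the treatment allocation until the arms are sufficiently similar on baseline covariates. The observations it produces are dependent. Most statistical methods are justified for independent observations, so an investigator who rerandomizes has to ask, for each planned analysis, whether the justification survives.

This question has been answered for a growing list of estimators. \citet{ldr} treated the difference in means and \citet{liding} treated linear adjustment. \citet{source} covered smooth M-estimators and debiased machine learning, with missing outcomes and with stratification, and identified cases in which the analysis may ignore the design. \citet{cyt24} independently obtained results for M-estimators. Quantile effects \citep{han} and survival outcomes \citep{chen} were added recently. In another direction, \citet{wl22,wl25} let the number $q$ of covariates and the stringency of the design grow with the sample size $n$. Their Gaussian approximation conditions imply $q=o(n^{2/7})$, and the acceptance probability, or the reciprocal of the number of tries, must dominate a Berry--Esseen error. \citet{source} conjectured that these extensions are also possible for M-estimators and machine learning estimators.

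However, no list of estimators settles whether rerandomization gives up something that simple randomization provides. The standard general tool, used by \citet{source}, bounds the probability of an event under rerandomization by its probability under simple randomization, divided by the acceptance probability. This bound transfers negligible remainders, but it does not transfer distributions. It also fails when many covariates are balanced effectively. To reduce the Mahalanobis distance by a constant factor, the acceptance probability must be exponentially small in $q$, and the two designs then become asymptotically singular.

In this paper, we compare the experiments themselves. First, we show that a rerandomized experiment contains a simply randomized experiment of almost the same size, and we give a one-pass algorithm that extracts it (Theorem~\ref{thm:main}). Every estimator, test and confidence set, computed on the extracted data, has the asymptotic law that it has under simple randomization. The result allows $q=o(n/\log n)$ covariates and exponentially small acceptance probabilities, and it makes no assumption on the outcomes. Second, we prove that the number of deleted individuals has the optimal order (Theorem~\ref{thm:lower}). Third, we give matching bounds for stratified rerandomization (Theorems~\ref{thm:strat} and~\ref{thm:stratlower}). Finally, we deduce efficient inference with machine learning under many covariates, data-driven thresholds and best-choice rerandomization (Theorem~\ref{thm:dml}).

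Our criterion is the deficiency of \citet{lecam}. Earlier design comparisons concern efficiency bounds \citep{armstrong,bai}, worst-case policy choice \citep{banerjee}, or the variance of the unadjusted estimator \citep{cyt26}. The algorithm combines three known ideas: rejection sampling of logged assignments \citep{replay}, Gibbs updates that ignore the current state \citep{lubetzky}, and time reversal of a Markov chain \citep{fill}. Products of cosines, which we use to analyze it, are standard in discrepancy theory \citep{hoberg}. The main technical step is a local limit theorem for the Mahalanobis distance far in its lower tail, under a condition on leverages alone.

Section~\ref{sec:setup} defines the designs and the algorithm. Section~\ref{sec:main} states the main results, and Section~\ref{sec:examples} gives examples. Sections~\ref{sec:strat} and~\ref{sec:dml} treat stratification and machine learning. Section~\ref{sec:discussion} discusses limitations. All proofs are in the Appendix.

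\section{Notation, rerandomization, and thinning}\label{sec:setup}

\subsection{Assumptions and comparison of experiments}

Individual $i$ has covariates $\bX_i$, potential outcomes $Y_i(a)$ and non-missing indicators $R_i(a)$ for $a=0,1$. We collect these in $\bW_i$. Under assignment $A_i$, the observed record is $\bO_i=(R_i(A_i)Y_i(A_i),R_i(A_i),A_i,\bX_i)$. A \emph{design} is a conditional law $\mu$ of $A=(A_1,\dots,A_n)$ given $(\bW_1,\dots,\bW_n)$ that depends only on the covariates.

\begin{assumption}[Super-population sampling]\label{as:iid}
The $\bW_i$ are independent draws from a law $\mathcal P$, which may depend on $n$.
\end{assumption}

Under simple randomization, the $A_i$ are independent Bernoulli$(\pi)$ variables with $\pi\in(0,1)$ fixed. Let $\mathcal P^{\rm sim}_m$ be the law of $m$ records under simple randomization, and let $\mathcal P_n^\mu$ be the law of $n$ records under $\mu$. For a given covariate distribution, define
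\[
d_n(m)=\inf_\Gamma\ \sup_{\mathcal P}\ \TV(\Gamma\mathcal P_n^\mu,\ \mathcal P_m^{\rm sim}).
\]
Here $\Gamma$ ranges over randomized maps from $n$ records to $m$ records, and $\mathcal P$ ranges over all laws with that covariate distribution. If $d_n(m)\to0$, then whatever can be achieved with $m$ simply randomized individuals, under a bounded loss, can be achieved asymptotically under $\mu$. The maps we construct do not use the covariate distribution. Our lower bounds hold even for maps that do.

\subsection{Rerandomization}

Let $\bX_i^r\in\mathbb R^q$ be the rerandomization variables, which are functions of $\bX_i$. We suppose that their sample covariance is nonsingular. Let $x_1,\dots,x_n$ be their centered and linearly standardized versions, so that $\sum_ix_i=0$ and $\sum_ix_ix_i^\top=\mathbf I_q$. The \emph{leverages} $h_i=\|x_i\|^2$ sum to $q$. Define
\[
T(a)=\sum_{i=1}^n\frac{a_i-\pi}{\sqrt{\pi(1-\pi)}}\,x_i,\qquad Q(a)=\|T(a)\|^2,\qquad M(a)=\frac{\pi(1-\pi)}{\bar a(1-\bar a)}\,Q(a),
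\]
where $\bar a=n^{-1}\sum_ia_i$, and set $M(a)=\infty$ if an arm is empty. Then $M$ is the Mahalanobis distance of \citet{source}. Write $P_0$ for the law of $A$ under simple randomization. Rerandomization with threshold $t$ is the design $\mu_t=P_0(\cdot\mid M<t)$.

For $\pi=1/2$, we call a design \emph{monotone} if, given the covariates, $\mu(a)$ is a nonincreasing function of $M(a)$. This includes $\mu_t$ with $t$ an arbitrary function of the covariates. It also includes best-choice rerandomization, which draws several allocations from $P_0$ and keeps one with the smallest $M$, breaking ties at random.

\subsection{The thinning rule}\label{sec:rule}

The rule has two parameters, a deletion rate $\delta\in(0,1/2]$ and a scale $\lambda>0$. Its inputs are $x_1,\dots,x_n$ and the realized allocation $A$.

First, draw $y=Q(A)+\xi/\lambda$, where $\xi$ has density $e^{-|\xi|}/2$. Define the law $\nu_y(a)\propto P_0(a)e^{-\lambda|Q(a)-y|}$ on $\{0,1\}^n$, and start a working copy $Z=A$. Then, for $i=n,n-1,\dots,1$, perform the following steps.
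\begin{enumerate}
\item Compute $p_i=\nu_y(a_i=1\mid a_j=Z_j\text{ for all }j\ne i)$. Let $\tilde p_i$ be the point of the interval $[(p_i-\delta)/(1-\delta),\ p_i/(1-\delta)]$ closest to $\pi$.
\item Retain individual $i$ with probability $(1-\delta)\tilde p_i/p_i$ if $A_i=1$, and with probability $(1-\delta)(1-\tilde p_i)/(1-p_i)$ if $A_i=0$.
\item Replace $Z_i$ by a fresh Bernoulli$(p_i)$ draw.
\end{enumerate}
No normalizing constant is needed, and the pass takes $O(nq)$ operations. The records themselves are never altered.

Put $A_i^\circ=A_i$ if $i$ is retained and $A_i^\circ=*$ otherwise. In the \emph{ideal law}, the $A_i^\circ$ are independent and take the values $*,1,0$ with probabilities $\delta$, $(1-\delta)\pi$, $(1-\delta)(1-\pi)$. That is, individuals are deleted completely at random and the rest are assigned by coin flips. Let $\err(\mu)$ be the total variation distance between the ideal law and the law of $A^\circ$ when $A\sim\mu$, conditional on the covariates.

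\section{Reduction to simple randomization under rerandomization}\label{sec:main}

All limits are taken as $n\to\infty$, and $q,h,v,\delta$ below may depend on $n$.

\begin{theorem}\label{thm:main}
Let $\pi=1/2$, $q\ge1$, $v\in(0,1]$ and $\delta\in(0,1/2]$. Suppose that
\begin{equation}\label{eq:cond}
\omega:=\frac{\delta v}{\sqrt{h\log(2q/v)}}\to\infty,
\end{equation}
and run the thinning rule with $\lambda=\sqrt\omega/v$. There is a sequence $\varepsilon_n\to0$ such that, for all covariate values with $\max_ih_i\le h$ and all monotone designs $\mu$,
\[
\err(\mu)\le\mu(M<vq)+\varepsilon_n .
\]
For threshold designs, $\sup_{t\ge vq}\err(\mu_t)\le\varepsilon_n$.
\end{theorem}

Theorem~\ref{thm:main} holds conditionally on all covariates and potential outcomes, so it is a design-based statement. The covariates may be discrete or continuous, and they enter only through their largest leverage. The super-population form is as follows.

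\begin{corollary}\label{cor:main}
Suppose that Assumption~\ref{as:iid} and \eqref{eq:cond} hold, $\pi=1/2$, and $P(\max_ih_i\le h)\to1$. Let the design be $\mu_t$ with $t\ge vq$, or any monotone design with $P(M<vq)\to0$. For $m=\lfloor(1-2\delta)n\rfloor$, the law of the first $m$ retained records is within $o(1)$ of $\mathcal P^{\rm sim}_m$ in total variation, uniformly over the conditional law of outcomes and missingness given covariates. In particular, $d_n(m)\to0$.
\end{corollary}

Consider leverages of the average order, $h=O(q/n)$, and the threshold $t=vq$ for a small fixed $v$. This design removes most of the imbalance, since $E_0Q=q$, and its acceptance probability is exponentially small in $q$. Corollary~\ref{cor:main} shows that it costs at most $n-m$ individuals whenever
\begin{equation}\label{eq:rate}
\frac{n-m}{\sqrt{nq\log(2q)}}\to\infty .
\end{equation}
The cost is therefore a vanishing fraction of the sample when $q\log q=o(n)$. The theorem also allows $v\to0$, so that the imbalance vanishes relative to simple randomization.

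\begin{remark}\label{rem:best}
Under \eqref{eq:cond}, $P_0(M<vq)\le2(ev)^{q/2}$ for large $n$. Theorem~\ref{thm:main} thus covers best-choice rerandomization with $o\{(ev)^{-q/2}\}$ tries. When $q\to\infty$, this includes $e^{Cq}$ tries for any constant $C$, with $v$ fixed.
\end{remark}

\begin{remark}
The rule uses neither the threshold nor the number of tries. Only a lower bound $v$ on the relative imbalance enters. This is useful because design parameters may go unreported, as happened in the trial reanalyzed by \citet{source}.
\end{remark}

The next result shows that no other transformation of the data improves the order in \eqref{eq:rate}.

\begin{theorem}\label{thm:lower}
Let $\pi=1/2$, and consider rerandomization under Assumption~\ref{as:iid}.
\begin{enumerate}
\item[(a)] Let $q=1$, let $X^r$ be Bernoulli$(1/2)$, and fix $t>0$. If $n-m=O(\sqrt n)$, then $\liminf d_n(m)>0$.
\item[(b)] Let $\bX^r$ consist of the $q$ dummy variables of a factor with $q+1$ equally likely levels, and let $t=q/30$. If $q\to\infty$, $q\log q=o(n)$ and $n-m=o(\sqrt{nq\log q})$, then $d_n(m)\to1$.
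\item[(c)] For the design in (b), there is $c_0>0$ such that, if $q\log q/n\to c\in(0,c_0)$, no sequence $m=n-o(n)$ has $d_n(m)\to0$.
\end{enumerate}
\end{theorem}

In part (b) the leverages are of order $q/n$, so the upper and lower bounds apply to the same design. The obstruction is concrete. Coin flips give some levels of the factor unusually many treated individuals, and a balanced experiment does not contain enough records to reproduce those levels.

\section{Examples}\label{sec:examples}

Total variation cannot increase under a measurable map. In each example below, the conditions of Corollary~\ref{cor:main} hold with $\delta\to0$, and the procedure is applied to the retained records.

\begin{example}[\textbf{M-estimators}]
If $\sqrt m(\widehat\Delta-\Delta^*)\xrightarrow{d}N(0,V)$ under simple randomization, then $\sqrt n(\widehat\Delta-\Delta^*)\xrightarrow{d}N(0,V)$ after thinning, and consistent variance estimators remain consistent. The estimating function need not be smooth, and the working model need not contain $\bX^r$.
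\end{example}

\begin{example}[\textbf{Procedures beyond asymptotic linearity}]
Limit laws at any rate are preserved, as are the asymptotic level and power of tests and the asymptotic coverage of confidence sets. This applies to cube-root estimators of treatment rules, bootstrap bands, inference after high-dimensional adjustment \citep{wager}, and conformal intervals for individual effects \citep{lei}. Each needs only its own conditions for simple randomization.
\end{example}

\begin{example}[\textbf{Minimax risk}]
Take a loss with values in $[0,1]$ and a model over which the probability conditions of Corollary~\ref{cor:main} hold uniformly. The minimax risk under rerandomization with $n$ individuals is at most the minimax risk under simple randomization with $\lfloor(1-2\delta)n\rfloor$ individuals, plus $o(1)$.
\end{example}

Thinning restores chance imbalance, so an unadjusted estimator on the retained records does not keep the precision gain of the design. The full data remain available for any estimator whose behavior under rerandomization is known.

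\section{Extensions to stratified rerandomization}\label{sec:strat}

Let $S$ be a covariate with $K$ levels. Stratified randomization assigns treatment within each level by independent permuted blocks of a fixed size $k$, with $\pi k$ treated individuals per block. Stratified rerandomization, as defined by \citet{source}, conditions this design on $\widetilde M<t$. Here $\widetilde M=(N_1N_0/n)\,\boldsymbol I^\top\widehat\Sigma^{-1}\boldsymbol I$, where $N_1,N_0$ are the arm sizes, $\boldsymbol I$ is the difference between the arm means of $\bX^r$, and $\widehat\Sigma$ is its pooled within-stratum covariance with divisor $n$. We now fix $q$, but allow unequal allocation and a growing number of strata.

\begin{theorem}\label{thm:strat}
Suppose that Assumption~\ref{as:iid} holds, that $\pi,q,t,k$ are fixed, and that $\|\bX^r\|^2$ is uniformly integrable over $n$. Let $c>0$ be a constant.
\begin{enumerate}
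\item[(a)] Under rerandomization with $Var(\bX^r)\succeq c\mathbf I_q$, we have $d_n(m)\to0$ whenever $(n-m)/\sqrt n\to\infty$.
\item[(b)] Under stratified rerandomization with $E[Var(\bX^r|S)]\succeq c\mathbf I_q$ and $\min_sP(S=s)\ge c/K$, we have $d_n(m)\to0$ whenever $(n-m)/\sqrt{nK\log(2K)}\to\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:stratlower}
Suppose that Assumption~\ref{as:iid} holds with $K\le n$ equally likely strata. Consider any design under which the number treated in each stratum exceeds $\pi$ times the stratum size by at most a constant $k$. If $K$ is bounded and $n-m=O(\sqrt n)$, then $\liminf d_n(m)>0$. If $K\to\infty$ and $n-m=o(\min\{n,\sqrt{nK\log K}\})$, then $d_n(m)\to1$.
\end{theorem}

For a fixed law with finite second moments and nondegenerate covariates, any number of deletions of larger order than $\sqrt n$ thus suffices under both designs of \citet{source}. With $K\le n$ equally likely strata and the conditions of Theorem~\ref{thm:strat}, stratified rerandomization reproduces a simply randomized experiment of size $n-o(n)$ if and only if $K\log K=o(n)$.

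\section{Efficient inference with machine learning}\label{sec:dml}

Let $\mathcal P$ be fixed and $\pi=1/2$. Let $\bX^r$ consist of $q$ functions of $\bX$, for example a growing basis. Suppose that outcomes are missing at random given $\bX$, and put $\eta_a(\bX)=E[Y(a)|\bX]$ and $\kappa_a(\bX)=E[R(a)|\bX]$. For a smooth contrast $\Delta^*$ of $E[Y(1)]$ and $E[Y(0)]$, with partial derivatives $f_1'$ and $f_0'$, the efficient influence function is
\[
EIF(\bO)=\sum_{a=0}^1f_a'\left[\frac{2I\{A=a\}R(a)}{\kappa_a(\bX)}\{Y(a)-\eta_a(\bX)\}+\eta_a(\bX)-E[Y(a)]\right].
\]

\begin{assumption}[Efficiency under simple randomization]\label{as:dml}
For $m$ simply randomized records, $\sqrt m(\widehat\Delta-\Delta^*)=m^{-1/2}\sum_{i=1}^mEIF(\bO_i)+o_p(1)$, and $V=Var\{EIF(\bO)\}<\infty$.
\end{assumption}

Cross-fitted debiased machine learning satisfies Assumption~\ref{as:dml} under the usual boundedness conditions, provided that the learners have $L_2$ error $o(m^{-1/4})$ on independent data \citep{dml}.

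\begin{theorem}\label{thm:dml}
Suppose that Assumption~\ref{as:dml} and the conditions of Corollary~\ref{cor:main} hold, with $\delta\to0$. The estimator computed from the retained records satisfies
\[
\sqrt n(\widehat\Delta-\Delta^*)=\frac1{\sqrt n}\sum_{i=1}^nEIF(\bO_i)+o_p(1)\xrightarrow{d}N(0,V).
\]
\end{theorem}

The sum runs over all $n$ individuals, including the deleted ones. Thinning therefore costs no first-order precision, and the random numbers used by the rule have no first-order effect on the estimate. This is the expansion in Theorem~5 of \citet{source}, which was proved there for fixed $q$ and $t$.

\section{Discussion}\label{sec:discussion}

After a vanishing fraction of the sample is deleted, rerandomization can be ignored by every analysis. For regular leverages and equal allocation, this holds for $q=o(n/\log n)$ covariates and can fail at the order $n/\log n$.

The results have several limits. They concern procedures applied to the retained records, so they give the extensions conjectured by \citet{source} after thinning, and make no claim about the same procedures on the full data. For growing $q$, we require equal allocation and candidate allocations drawn by coin flips. The lower bounds concern unrestricted outcome distributions, and a particular estimand may cost less. We do not claim that the dependence on $v$ in \eqref{eq:cond} is optimal as $v\to0$, or that \eqref{eq:rate} is necessary for mild thresholds. Finally, Lemma~\ref{lem:finite} below is a finite-sample bound, but we have not studied the choice of $\delta$ and $\lambda$ in small trials.

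\appendix
\section{Proofs}

We write $C$ and $c$ for positive constants whose values may change from line to line. We use the following published results.
\begin{enumerate}
\item[(F1)] For a centered Gaussian vector $(g_0,\dots,g_n)$ and constants $c_j\ge0$, the events $\{|g_0|\le c_0\}$ and $\bigcap_{j\ge1}\{|g_j|\le c_j\}$ are nonnegatively correlated \citep{sidak}. Integrating over level sets, if $F\ge0$ is bounded, even and nonincreasing on $[0,\infty)$, then
\[
E\Big[I\{|g_0|>a\}\prod_{j\ge1}F(g_j)\Big]\le P(|g_0|>a)\,E\prod_{j\ge1}F(g_j).
\]
\item[(F2)] A density proportional to the standard Gaussian density times a log-concave function satisfies $Var(F)\le E\|\nabla F\|^2$ \citep{bl}.
\item[(F3)] Convergence of moment generating functions on a nonempty open interval, to that of a probability law, implies weak convergence to that law \citep{mgf}.
\item[(F4)] For an integer $x$ with $mp\le x<m$, we have $P\{\mathrm{Bin}(m,p)\ge x\}\ge P\{N(0,1)\ge\sqrt{2mH}\}$, where $H$ is the Kullback--Leibler divergence of Bernoulli$(x/m)$ from Bernoulli$(p)$ \citep{zs}.
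\end{enumerate}

\subsection{Results under rerandomization}

\subsubsection{Lemmas}

The first two lemmas hold for any $\pi$. Put $\pi_*=\min(\pi,1-\pi)$.

\begin{lemma}\label{lem:sweep}
Let $\nu$ be a strictly positive law on $\{0,1\}^n$, and let $p_i(a)=\nu(a_i=1\mid a_j,\,j\ne i)$. Suppose that $A\sim\nu$, and run steps 1--3 with $\nu$ in place of $\nu_y$. The squared total variation distance of $A^\circ$ from the ideal law is at most
\[
\frac1{\pi(1-\pi)}\sum_{i=1}^nE_\nu\big(|p_i(A)-\pi|-\delta\pi_*\big)_+^2 .
\]
\end{lemma}

\begin{proof}
The interval in step 1 contains $p_i$. Hence $\tilde p_i$ lies between $\pi$ and $p_i$, and both retention probabilities belong to $[0,1]$. Checking the two endpoints gives
\[
(1-\delta)|\tilde p_i-\pi|\le(|p_i-\pi|-\delta\pi_*)_+ .
\]

Let $Z^{(n)}=A$, and let $Z^{(i-1)}$ be the working copy after individual $i$ is processed. The kernel $\mathcal K_i$ that redraws coordinate $i$ is reversible for $\nu$, so
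\[
\nu(z^{(n)})\prod_{i=1}^n\mathcal K_i(z^{(i)},z^{(i-1)})=\nu(z^{(0)})\prod_{i=1}^n\mathcal K_i(z^{(i-1)},z^{(i)}).
\]
Read in increasing order, $Z^{(0)},\dots,Z^{(n)}$ is therefore a Gibbs sweep started from $\nu$, and every $Z^{(i)}$ has law $\nu$. Moreover, $Z^{(i)}_i=A_i$ and $p_i=p_i(Z^{(i-1)})$.

Condition on $Z^{(0)},\dots,Z^{(i-1)}$ and $A_1^\circ,\dots,A_{i-1}^\circ$. Then $A_i$ is Bernoulli$(p_i)$, and $A_i^\circ$ takes the values $*,1,0$ with probabilities $\delta$, $(1-\delta)\tilde p_i$, $(1-\delta)(1-\tilde p_i)$. The Kullback--Leibler divergence of this law from the ideal marginal is at most $(1-\delta)(\tilde p_i-\pi)^2/\{\pi(1-\pi)\}$. The chain rule, convexity of the divergence, Pinsker's inequality and $1-\delta\ge1/2$ finish the proof.
\end{proof}

Let $D_i(a)$ be the change in $Q(a)$ when coordinate $i$ is switched from $0$ to $1$.

\begin{lemma}\label{lem:finite}
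Let $p=P_0(Q<t)>0$ and $\mu_t'=P_0(\cdot\mid Q<t)$. Then
\[
\err(\mu_t')\le\frac{E_0e^{-\lambda|Q-t|}}{2p}+\left\{\frac{E_0\big[e^{-\lambda(Q-t)_+}\sum_i(\lambda|D_i|/4-\delta\pi_*)_+^2\big]}{\pi(1-\pi)\,p}\right\}^{1/2}.
\]
\end{lemma}

\begin{proof}
When $A\sim P_0$, the conditional law of $A$ given $y$ is $\nu_y$. Let $\rho$ be the density of $y$ in this case. When $A\sim\mu_t'$, the density of $y$ is at most $\rho/p$. The conditional law of $A$ is then $\nu_y(\cdot\mid Q<t)$, whose distance from $\nu_y$ is $\nu_y(Q\ge t)$. Let $e(y)$ be the distance in Lemma~\ref{lem:sweep} for $\nu=\nu_y$. Conditioning on $y$ and applying Jensen's inequality gives
\[
\err(\mu_t')\le\frac{P_0(Q<t\le y)+P_0(y<t\le Q)}p+\left\{\frac1p\int_{y<t}e(y)^2\rho(y)\,dy\right\}^{1/2}.
\]
The numerator of the first term equals $E_0e^{-\lambda|Q-t|}/2$. Under $\nu_y$, the logits of $p_i$ and $\pi$ differ by at most $\lambda|D_i|$, so $|p_i-\pi|\le\lambda|D_i|/4$. Apply Lemma~\ref{lem:sweep} and the bound $P(y<t\mid A)\le e^{-\lambda(Q-t)_+}$.
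\end{proof}

For the next two lemmas, let $\pi=1/2$ and $\sigma_i=2A_i-1$, so that $T=\sum_i\sigma_ix_i$. We assume
\begin{equation}\label{eq:standing}
\max_ih_i\le h,\qquad h\log(2q/v)/v^2\to0,
\end{equation}
as implied by the conditions of Theorem~\ref{thm:main}. Let $\gamma\sim N(0,\mathbf I_q)$ and $g_j=x_j^\top\gamma$. Then $g_j\sim N(0,h_j)$ and $\sum_jg_j^2=\|\gamma\|^2$. For $r\in[0,1)$ and an even function $f:\mathbb R\to[0,1]$, define
\[
J(f,r)=E\prod_{j=1}^nf(\sqrt rg_j)e^{rg_j^2/2}.
\]
Let $J_\eta(f,r)$ be the same expectation restricted to the event $\max_j|g_j|\le\eta$.

\begin{lemma}\label{lem:local}
Fix $\eta\in(0,1]$ and $c_1>0$. Then $J_\eta(f,r)\ge\{1-o(1)\}J(f,r)$, uniformly over $0\le r\le1-c_1v$ and over all $f$ that are nonincreasing and satisfy $f(y)\ge e^{-y^2}$ on $[0,\eta]$.
\end{lemma}

\begin{proof}
Let $E'$ and $P'$ refer to $\gamma\sim N(0,2(1-r)^{-1}\mathbf I_q)$, and put $F(g)=f(\sqrt rg)e^{-(1-r)g^2/4}$. Since $\sum_jg_j^2=\|\gamma\|^2$, the quantities $J$ and $J_\eta$ are the same constant multiple of $E'\prod_jF(g_j)$ and of its restriction, respectively.

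Let $\bar F(g)=\sup_{|x|\ge|g|}F(x)$ and $a=\eta\sqrt{1-r}/2$. The function $F$ is nonincreasing on $[0,\eta]$, at most $e^{-a^2}$ beyond $\eta$, and at least $e^{-a^2}$ on $[0,a]$. Hence $\bar F=F$ on $[-a,a]$. By (F1) and a union bound,
\[
E'\Big[\prod_jF(g_j);\ \max_j|g_j|\le a\Big]\ge(1-\epsilon)E'\prod_j\bar F(g_j),\qquad\epsilon=\sum_jP'(|g_j|>a).
\]
Put $b=\eta^2(1-r)^2/16\ge cv^2$. Using $e^{-x/2}\le2/x$ and $\sum_jh_j=q$, we have
\[
\epsilon\le2\sum_je^{-b/h_j}\le\frac{4q}be^{-b/(2h)}\to0
\]
by \eqref{eq:standing}. The result follows because $\bar F\ge F$ and $a\le\eta$.
\end{proof}

For complex $z$, let $\mathcal Z(z)=E_0e^{-zQ/2}$. For $\beta\ge0$, define $dP_\beta=e^{-\beta Q/2}dP_0/\mathcal Z(\beta)$.

\begin{lemma}\label{lem:tilt}
Under \eqref{eq:standing}, there is a continuous function $\bar t(\beta)=\{1+O(h)\}q/(1+\beta)$ with $\bar t(0)=q$, such that the following hold for large $n$, uniformly in $\beta\in[0,2/v]$.
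\begin{enumerate}
\item[(a)] $\mathcal Z(\beta)\le2(1+\beta)^{-q/2}$.
\item[(b)] $E_\beta e^{u^\top\sigma}\le2e^{2\|u\|^2}$ for all $u\in\mathbb R^n$. If $\beta>0$, then $E_\beta e^{w^\top T}\le2e^{\|w\|^2/(2\beta)}$ for all $w\in\mathbb R^q$.
\item[(c)] Put $L=(1+\beta)\{Q-\bar t(\beta)\}$. There are absolute constants $c,C$ such that, for each fixed $s\in(0,1]$,
\[
P_\beta(-1\le L<0)\ge\frac c{\sqrt q},\qquad\sup_xP_\beta(x\le L\le x+s)\le\frac{C\sqrt s+o(1)}{\sqrt q}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: an integral representation.} We have $e^{-\beta Q/2}=E_\gamma e^{\mathrm i\sqrt\beta\gamma^\top T}$. Averaging over $\sigma$ gives $\mathcal Z(\beta)=E\prod_j\cos(\sqrt\beta g_j)$.

Define the entire function $\chi(s)=e^{s/2}\cos\sqrt s$. The inequality $|\cos w|\le e^{(\mathrm{Im}\,w)^2/2}$ implies $|\chi(s)|\le e^{|s|/2}$. Thus $\Phi(\zeta)=E\prod_j\chi(\zeta g_j^2)$ is analytic on $|\zeta|<1$. Rescaling $\gamma$ for real $z\ge0$, and then continuing analytically, gives
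\begin{equation}\label{eq:rep}
\mathcal Z(z)=(1+z)^{-q/2}\,\Phi\{z/(1+z)\},\qquad\mathrm{Re}\,z>-1/2 .
\end{equation}

Let $U(y)=\log\cos y+y^2/2$ on $[-1,1]$, and extend it to an even $C^2$ function whose second derivative is constant outside $[-1,1]$. Then $U$ is concave, $U(0)=0$, $|U'(y)|\le C|y|^3$ and $|U''(y)|\le Cy^2$. Put
\[
G(r)=\log E\exp\sum_jU(\sqrt rg_j).
\]
This function is nonpositive and nonincreasing. The three functions $|\cos y|$, $f_0(y)=\max(|\cos y|,1/2)$ and $e^{U(y)-y^2/2}$ all equal $\cos y$ on $[-1,1]$, so they have the same $J_1$. Also, $|\Phi(r)-J_1(|\cos|,r)|\le J(|\cos|,r)-J_1(|\cos|,r)$. Lemma~\ref{lem:local} therefore gives, uniformly for $0\le\beta\le C/v$ with $C$ any fixed constant,
\begin{equation}\label{eq:Z}
\mathcal Z(\beta)=\{1+o(1)\}e^{\ell(\beta)}=\{1+o(1)\}E\prod_jf_0(\sqrt\beta g_j),
\end{equation}
where $\ell(\beta)=-(q/2)\log(1+\beta)+G\{\beta/(1+\beta)\}$. This proves (a).

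\emph{Step 2: linear statistics.} We have $\mathcal Z(\beta)E_\beta e^{u^\top\sigma}=E\prod_j\cosh(u_j+\mathrm i\sqrt\beta g_j)$. For real $u$ and $y$,
\[
|\cosh(u+\mathrm iy)|^2=\cos^2y+\sinh^2u\le f_0(y)^2(1+4\sinh^2u)\le f_0(y)^2e^{4u^2}.
\]
With \eqref{eq:Z}, this gives the first bound in (b). For the second, completing the square gives
\[
\mathcal Z(\beta)E_\beta e^{w^\top T}=e^{\|w\|^2/(2\beta)}E_0e^{-\beta\|T-w/\beta\|^2/2}\le e^{\|w\|^2/(2\beta)}E\prod_j|\cos(\sqrt\beta g_j)|,
\]
and we apply \eqref{eq:Z} again.

\emph{Step 3: weak convergence.} Put $\phi(r,g)=U(\sqrt rg)$. For $r\in[0,1]$, the bounds on $U$ give
\[
|\partial_r\phi|\le Crg^4,\qquad|\partial_r^2\phi|\le Cg^4,\qquad|\partial_g\partial_r\phi|\le C|g|^3 .
\]
Let $E^{(r)}$ denote expectation under the Gaussian law tilted by $\exp\sum_j\phi(r,g_j)$. By (F1), $E^{(r)}g_j^4\le3h_j^2$ and $E^{(r)}g_j^6\le15h_j^3$. Consequently $G'(0)=0$ and $|G'|\le Cqh$. By (F2) and the inequality $\|\sum_jb_jx_j\|^2\le\sum_jb_j^2$,
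\[
|G''(r)|\le\sum_jE^{(r)}|\partial_r^2\phi(r,g_j)|+Var^{(r)}\Big\{\sum_j\partial_r\phi(r,g_j)\Big\}\le C\sum_j(h_j^2+h_j^3)\le Cqh .
\]
Thus $\bar t=-2\ell'$ has the stated properties, and $\ell''(\beta)=\{1+O(h)\}q/\{2(1+\beta)^2\}$.

It suffices to prove (c) along any sequence $\beta=\beta_n\in[0,2/v]$, and we may assume that $q$ is constant or tends to infinity. If $q$ is constant, then $G\to0$ uniformly, and \eqref{eq:Z} gives $E_\beta e^{-u(1+\beta)Q}\to(1+2u)^{-q/2}$ for $u\ge0$. Hence $L+q$ converges weakly to the chi-squared law with $q$ degrees of freedom. That law gives mass at least $c/\sqrt q$ to $[q-1,q)$ and at most $C\sqrt{s/q}$ to any interval of length $s\le1$. This proves (c) for constant $q$.

Now let $q\to\infty$. Fix $u\ge0$ and put $\beta'=\beta+2u(1+\beta)/\sqrt q$. By \eqref{eq:Z} and Taylor's theorem,
\[
\log E_\beta e^{-uL/\sqrt q}=\ell(\beta')-\ell(\beta)-(\beta'-\beta)\ell'(\beta)+o(1)\to u^2 .
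\]
By (F3), $L/\sqrt q\xrightarrow{d}N(0,2)$ under $P_\beta$.

\emph{Step 4: the characteristic function.} We claim that, for each fixed $\Lambda$ and all large $n$,
\begin{equation}\label{eq:char}
|E_\beta e^{-\mathrm i\tau L/2}|\le3e^{-c_\Lambda q\tau^2},\qquad|\tau|\le\Lambda,
\end{equation}
for some $c_\Lambda>0$. Put $z=\beta+\mathrm i\tau(1+\beta)$ and $\zeta=z/(1+z)=re^{\mathrm i\alpha}$, with $\alpha$ the principal argument. Direct calculation gives $\mathrm{Re}\,\zeta\ge0$ and
\[
r\ge\frac\beta{1+\beta},\qquad1-r^2\ge\frac1{(1+\beta)(1+\tau^2)},\qquad|\alpha|r\le2|\mathrm{Im}\,\zeta|\le2|\tau| .
\]
The series $\log\chi(s)=\sum_{l\ge2}b_ls^l$ has real coefficients and radius of convergence greater than $2$. Therefore, for $|y|\le1$,
\[
\log|\chi(y^2e^{\mathrm i\alpha})|-\log\chi(y^2)\le\sum_{l\ge2}|b_l|y^{2l}\frac{l^2\alpha^2}2\le C_0\alpha^2y^4 .
\]
Define $f(y)=e^{C_0\alpha^2y^4}\cos y$ for $|y|\le\eta$, and $f(y)=1$ otherwise. If $\eta$ is below a small absolute constant, then $f$ satisfies the hypotheses of Lemma~\ref{lem:local}. The last display and $|\chi(s)|\le e^{|s|/2}$ give $|\Phi(\zeta)|\le J(f,r)$. Hence, for large $n$,
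\[
|\Phi(\zeta)|\le2J_\eta(f,r)\le2E\Big[\exp\Big\{\sum_jU(\sqrt rg_j)\Big\}\exp\big(4C_0\eta^2\tau^2\|\gamma\|^2\big)\Big].
\]
Along each ray, the first exponential is nonincreasing in $\|\gamma\|$ and the second is nondecreasing. The norm of $\gamma$ is independent of its direction. Chebyshev's association inequality thus gives
\[
|\Phi(\zeta)|\le2e^{G(r)}(1-8C_0\eta^2\tau^2)^{-q/2}.
\]
Since $G(r)\le G\{\beta/(1+\beta)\}$, equations \eqref{eq:rep} and \eqref{eq:Z} yield
\[
\frac{|\mathcal Z(z)|}{\mathcal Z(\beta)}\le3(1+\tau^2)^{-q/4}(1-8C_0\eta^2\tau^2)^{-q/2}.
\]
Choosing $\eta$ small in terms of $\Lambda$ proves \eqref{eq:char}.

\emph{Step 5: the local limit.} We use the smoothing argument of \citet{stone}. Let $\varphi$ be the $N(0,2)$ density, and let $F$ be continuous and integrable with compactly supported Fourier transform. Fourier inversion, Step 3, and dominated convergence using \eqref{eq:char} give
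\[
\sup_x\Big|\sqrt q\,E_\beta F(L-x)-\varphi(x/\sqrt q)\int F\Big|\to0 .
\]
The indicator of a bounded interval lies between two such functions whose integrals are arbitrarily close. Thus $\sqrt q\,P_\beta(x\le L\le x+s)=s\varphi(x/\sqrt q)+o(1)$ uniformly in $x$, and the same holds for half-open intervals. This proves (c).
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take any sequence of admissible covariate values and thresholds $t\ge vq$. We first show that $\err(\mu_t')\to0$.

If $t\ge q$, set $\beta=0$. Otherwise choose $\beta\in(0,2/v]$ with $\bar t(\beta)=t$, which is possible because $\bar t(0)=q$ and $\bar t(2/v)<vq$. In both cases, Lemma~\ref{lem:tilt}(c) gives
\[
\frac p{\mathcal Z(\beta)e^{\beta t/2}}=E_\beta[e^{\beta(Q-t)/2};\,Q<t]\ge e^{-1/2}P_\beta(-1\le L<0)\ge\frac c{\sqrt q}.
\]
Also $\lambda/(1+\beta)\ge\sqrt\omega/3\to\infty$. Hence, for large $n$ and every $F\ge0$,
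\begin{equation}\label{eq:change}
\frac{E_0[Fe^{-\lambda(Q-t)_+}]}p\le C\sqrt q\,E_\beta F,\qquad\frac{E_0e^{-\lambda|Q-t|}}p\le C\sqrt q\,E_\beta e^{-\lambda|Q-t|/2}.
\end{equation}
In particular, $\mu_t'\le C\sqrt q\,P_\beta$.

Fix $s\in(0,1]$. Eventually $\lambda\ge(1+\beta)/s$. Splitting the range of $(1+\beta)(Q-t)$ into intervals of length $s$ and using Lemma~\ref{lem:tilt}(c), we bound the second expression in \eqref{eq:change} by $C\sqrt s+o(1)$. Since $s$ is arbitrary, the first term in Lemma~\ref{lem:finite} tends to zero.

For the second term, $|D_i|/4\le|x_i^\top T|+h$, and $\lambda h/\delta\to0$. We can write $x_i^\top T=u^\top\sigma$ with $\|u\|^2=h_i$, so Lemma~\ref{lem:tilt}(b) gives $P_\beta(|x_i^\top T|>x)\le4e^{-x^2/(8h_i)}$. Integrating this tail, for large $n$,
\[
\sum_iE_\beta(\lambda|D_i|/4-\delta/2)_+^2\le\sum_iE_\beta(\lambda|x_i^\top T|-\delta/4)_+^2\le32\lambda^2q\,e^{-\delta^2/(128\lambda^2h)}.
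\]
By \eqref{eq:change}, the square of the second term in Lemma~\ref{lem:finite} is at most
\[
Cq^{3/2}\,\omega v^{-2}\,(2q/v)^{-\omega/128}\to0 .
\]

We next pass from $\mu_t'$ to $\mu_t$. With $\bar\sigma=n^{-1}\sum_i\sigma_i$, we have $\{M<t\}=\{Q<t(1-\bar\sigma^2)\}\subset\{Q<t\}$. If $t/q\to\infty$, both events have $P_0$-probability tending to one, since $E_0Q=q$. Suppose instead that $t/q$ is bounded, so that $(1+\beta)t=O(q)$. Lemma~\ref{lem:tilt}(b) and $\mu_t'\le C\sqrt qP_\beta$ give
\begin{equation}\label{eq:mean}
n\bar\sigma^2=O_p\{\log(2q)\}\quad\text{under }\mu_t' .
\end{equation}
Since $q/n\le h$, it follows that $(1+\beta)t\bar\sigma^2=o_p(1)$. Lemma~\ref{lem:tilt}(c) gives $\mu_t'\{(1+\beta)(t-Q)\le s\}\le C\sqrt s+o(1)$ for every fixed $s$. Thus $\mu_t'(M<t)\to1$. Arguing along subsequences, we conclude that
\begin{equation}\label{eq:same}
\TV(\mu_t,\mu_t')\to0 .
\end{equation}
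The sequence was arbitrary, so $\err(\mu_t)\to0$ uniformly over $t\ge vq$ and over the covariates.

Finally, a monotone design is a mixture of uniform laws on sets $\{M\le s\}$, where $s$ ranges over the values of $M$. The components with $s<vq$ have total weight at most $\mu(M<vq)$. Every other component equals $\mu_t$ for some $t\ge vq$, except that for $s=\infty$ it is within $2^{1-n}$ of such a law. The thinning rule is the same for all components, so convexity of total variation completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main} and Remark~\ref{rem:best}]
The retained records are a function of $(\bW_1,\dots,\bW_n,A^\circ)$. By Theorem~\ref{thm:main}, the law of this vector is within $o(1)$ of the law under which $A^\circ$ is ideal and independent of the $\bW_i$. The error does not depend on the conditional law of the outcomes and missingness. Under the ideal law, the number retained is Bin$(n,1-\delta)$, and given this number the records form a simply randomized sample. At least $m$ are retained with probability tending to one, because $h\ge1/n$ implies $\delta n\to\infty$.

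For the remark, use $M\ge Q$ and Lemma~\ref{lem:tilt}(a) to get $P_0(M<vq)\le e^{q/2}\mathcal Z(1/v)\le2(ev)^{q/2}$. Then take a union bound over the tries.
\end{proof}

\subsection{Lower bounds}

\subsubsection{Lemmas}

Let $S$ be a function of $\bX$ with $K$ values. Let $N(s,a)$ count the individuals with $S_i=s$ and $A_i=a$ under the design, and put $N(s)=N(s,0)+N(s,1)$. Let $N^*(s,a)$ be the corresponding counts for $m$ simply randomized individuals.

\begin{lemma}\label{lem:forge}
If a set $\mathcal U$ of count tables is closed under increasing any entry, then $d_n(m)\ge P(N^*\in\mathcal U)-P(N\in\mathcal U)$.
\end{lemma}

\begin{proof}
For each $(s,a)$, draw a list of $B$ independent uniform points in $[0,1]$. Given the lists, let $R(a)=1$, and let $Y(a)$ be uniform on list $(S,a)$ given $\bX$. For a collection of records, let $N^\dagger(s,a)$ be the number of distinct points of list $(s,a)$ that appear as outcomes.

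Given the observed data, the list points that were not observed remain uniformly distributed. A map $\Gamma$ therefore outputs one of them with probability zero. So its output satisfies $N^\dagger\le N$ almost surely. In contrast, $m$ simply randomized records satisfy $N^\dagger=N^*$ with probability at least $1-m^2/B$. Use the event $\{N^\dagger\in\mathcal U\}$ to bound total variation for each choice of lists, average over the lists, and let $B\to\infty$.
\end{proof}

\begin{lemma}\label{lem:max}
Let the levels of $S$ be equally likely, with $K\to\infty$ and $K\le n$, and let $0\le n-m=o(\min\{n,\sqrt{nK\log K}\})$. Put $\bar n=n/K$ and $\psi(y)=y\log y-y+1$. Fix $\theta\in(1,1/\pi)$ and $b\ge0$, and define $y>1$ by $\bar n\psi(y)=\theta\log K$. With probability tending to one,
\[
\max_sN(s)\le\bar ny\qquad\text{and}\qquad\max_sN^*(s,1)>\pi\bar ny+b .
\]
\end{lemma}

\begin{proof}
Chernoff's bound gives $P\{N(s)\ge\bar ny\}\le K^{-\theta}$, which proves the first claim.

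Put $x=\lfloor\pi\bar ny+b\rfloor+1$, $\epsilon=1-m/n$ and $u=\pi m/K$. The inequality $\psi(y)\ge(y-1)^2/(2y)$ gives $x-\pi\bar n=O(\sqrt{\bar n\log K}+\log K)$. Replacing $\pi\bar ny$ by $x$ changes $\pi\bar n\psi(\cdot/(\pi\bar n))$ by $O(\log\log K)$. Replacing the mean $\pi\bar n$ by $u$ then adds $\epsilon(x-\pi\bar n)+O(\epsilon^2x)$, which is $o(\log K)$ by the condition on $m$. Hence $u\psi(x/u)=\{\pi\theta+o(1)\}\log K$.

The divergence in (F4), for $p=\pi/K$, satisfies $mH\le u\psi(x/u)+(x-u)^2/(m-u)$, and the last term is $o(1)$. Therefore $P\{N^*(s,1)\ge x\}\ge K^{-\pi\theta-o(1)}$. Multinomial counts are negatively associated \citep{jp}, so
\[
P\{\max_sN^*(s,1)<x\}\le(1-K^{-\pi\theta-o(1)})^K\to0 .\qedhere
\]
\end{proof}

\subsubsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:stratlower}}

Since $d_n(m)$ is nondecreasing in $m$, we may assume $m\le n$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
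(a) Take $S=X^r$ and put $z_i=2X_i^r-1$. Then
\[
N(1,1)+N(0,0)-\frac n2=\frac12\sum_i\sigma_i(z_i-\bar z)+\frac12n\bar\sigma\bar z\le\frac12\sqrt{nt}+O_p(1).
\]
Here we used $Q<t$, and the fact that the acceptance probability converges in probability to a positive constant. The event that this sum of two counts exceeds $n/2+\sqrt{nt}$ thus has vanishing probability. Under simple randomization the sum is Bin$(m,1/2)$, and the probability is bounded away from zero. Apply Lemma~\ref{lem:forge}.

(b) Let $S$ be the factor, $K=q+1$ and $w_n=\sqrt{\bar n\log K}$. Since $\bar n/\log K\to\infty$, the number $y$ in Lemma~\ref{lem:max} satisfies $\bar ny/2=\bar n/2+\{\sqrt{\theta/2}+o(1)\}w_n$. Taking $\theta=1.1$ and $\theta=1.9$ shows that, with probability tending to one,
\[
\max_sN(s)/2\le\bar n/2+0.75w_n,\qquad\max_sN^*(s,1)>\bar n/2+0.97w_n .
\]
Chernoff's bound also gives $N(s)/\bar n\to1$ in probability, uniformly in $s$. The leverages are $1/N(s)-1/n$. We may therefore condition on covariates for which \eqref{eq:standing} holds with $v=1/30$ and $h=2/\bar n$. The parameter in the proof of Theorem~\ref{thm:main} is then $\beta=29+o(1)$. That proof derived $\mu_t'\le C\sqrt qP_\beta$, \eqref{eq:mean} and \eqref{eq:same} from \eqref{eq:standing} alone.

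The vector $(I\{S_i=s\}-N(s)/n)_{i\le n}$ equals $(x_i^\top u_s)_{i\le n}$ for some $u_s$ with $\|u_s\|^2\le N(s)$. Consequently
\[
2N(s,1)=N(s)+u_s^\top T+N(s)\bar\sigma .
\]
By the second bound in Lemma~\ref{lem:tilt}(b),
\[
\mu_t'\Big\{u_s^\top T>2\sqrt{N(s)\log K/\beta}\text{ for some }s\Big\}\le C\sqrt q\cdot K\cdot2K^{-2}\to0 .
\]
By \eqref{eq:mean}, $\max_sN(s)|\bar\sigma|=o_p(w_n)$. Since $29^{-1/2}<0.19$, we obtain $\max_sN(s,1)\le\bar n/2+0.95w_n$ with probability tending to one. By \eqref{eq:same}, this also holds under $\mu_t$. Lemma~\ref{lem:forge} gives $d_n(m)\to1$.

(c) Otherwise there are constants $c_j\to0$ for each of which such a sequence exists. From the $j$th sequence choose one large $n_j$ with $q\ge j$, $q\log q/n_j\in[c_j/2,2c_j]$, $1-m/n_j\le c_j$ and $d_{n_j}(m)\le1/2$. Since $c_j=o(\sqrt{c_j})$, this contradicts (b) along $(n_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stratlower}]
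For bounded $K$, the total number treated is at most $\pi n+kK$. A Bin$(m,\pi)$ variable exceeds this value with probability bounded away from zero. For $K\to\infty$, apply Lemma~\ref{lem:max} with $b=k$. The event that some stratum has more than $\pi\bar ny+k$ treated individuals then has probability tending to zero under the design and to one under simple randomization. Lemma~\ref{lem:forge} applies in both cases.
\end{proof}

\subsection{Results under stratified rerandomization}

\begin{proof}[Proof of Theorem~\ref{thm:strat}]
By monotonicity in $m$, we may assume $n-m=o(n)$. Let $\mathcal X_q^2$ denote a chi-squared variable, and put $p_\infty=P(\mathcal X_q^2<t)$.

(a) Put $\delta=(n-m)/(2n)$. Uniform integrability and $\delta\sqrt n\to\infty$ give
\begin{equation}\label{eq:lind}
\sum_ih_iI\{\sqrt{h_i}>\epsilon\delta\}\xrightarrow{p}0\quad\text{for every }\epsilon>0 .
\end{equation}
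In particular, $\max_ih_i\xrightarrow{p}0$. By the Lindeberg theorem, the conditional law of $Q$ under $P_0$ converges in probability to that of $\mathcal X_q^2$. Since also $\bar A\xrightarrow{p}\pi$, we have $\TV(\mu_t,\mu_t')\xrightarrow{p}0$.

Fix $\lambda\ge1$. The first term in Lemma~\ref{lem:finite} converges in probability to $Ee^{-\lambda|\mathcal X_q^2-t|}/(2p_\infty)$. For the second, use $|D_i|\le C\sqrt{h_i}(1+\|T\|)$ and split according to whether $1+\|T\|\le B$. The expectation in that term is at most
\[
C\lambda^2B^2\sum_ih_iI\Big\{\sqrt{h_i}>\frac{c\delta}{\lambda B}\Big\}+C\lambda^2q\sup_{x>B-1}(1+x)^2e^{-(x^2-t)_+}.
\]
This tends to zero on letting $n\to\infty$ and then $B\to\infty$. The limit of the first term tends to zero as $\lambda\to\infty$. Choosing $\lambda\in\{1,\dots,n\}$ to minimize the bound of Lemma~\ref{lem:finite} thus gives $\err(\mu_t)\xrightarrow{p}0$. Conclude as in Corollary~\ref{cor:main}. Note that the treatment of $\mu_t'$ used only \eqref{eq:lind} and $\sum_ix_ix_i^\top=\mathbf I_q$.

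(b) The hypothesis implies $K=o(n)$. Put
\[
\Sigma=E[Var(\bX^r|S)],\quad e_i=\{\pi(1-\pi)\Sigma\}^{-1/2}(\bX_i^r-E[\bX^r|S_i]),\quad L_n=n^{-1/2}\sum_i(A_i-\pi)e_i .
\]
Let $\bar e_s$ be the sample mean of the $e_i$ in stratum $s$. Since $\min_sP(S=s)\ge c/K$,
\begin{equation}\label{eq:K}
\sum_s\|E[\bX^r|S=s]\|^2=O(K),\qquad E\sum_i\|\bar e_{S_i}\|^2=O(K).
\end{equation}

\emph{Step 1: the density of the design.} Work under stratified randomization. Given the strata, the imbalances $N(s,1)-\pi N(s)$ are independent, centered and bounded. With \eqref{eq:K} and the law of large numbers, this gives $\widehat\Sigma-\Sigma\xrightarrow{p}0$ and $\widetilde M=\|L_n\|^2+o_p(1)$.

Draw a second allocation for the same individuals, independently of the first. Given the strata and both allocations, the two copies of $L_n$ form a sum of independent centered vectors. Uniform integrability gives the Lindeberg condition. Together with independence across blocks, it also shows that the conditional covariance converges in probability to $\mathbf I_{2q}$. The two copies therefore converge jointly to independent standard normal vectors. So the acceptance probability given the covariates has mean tending to $p_\infty$ and second moment tending to $p_\infty^2$, and it converges to $p_\infty$ in probability.

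It follows that the density of stratified rerandomization with respect to stratified randomization differs from $I\{\|L_n\|^2<t\}/p_\infty$ by $o_p(1)$. The latter function is bounded and its mean tends to one. The difference is therefore also $o(1)$ in $L_1$.

\emph{Step 2: removing the stratification.} Let $n'=\lceil(n+m)/2\rceil$, and draw fresh independent Bernoulli$(\pi)$ variables $A_1^*,\dots,A_{n'}^*$. For $i=1,\dots,n'$, output the earliest unused record with stratum $S_i$ and treatment $A_i^*$.

Write $\pi_1=\pi$ and $\pi_0=1-\pi$. The demand for cell $(s,a)$ is Bin$(n',\pi_aP(S=s))$, and the supply is at least $\pi_aN(s)-k$. By Chernoff's bound, some cell runs out with probability at most $4K\exp\{-c(n-m)^2/(nK)\}\to0$. For the analysis only, fill any shortage with independent records from the law of the cell. Under stratified randomization, the records are independent given the strata and all assignments, each with the law of its cell. The completed output therefore has law exactly $\mathcal P_{n'}^{\rm sim}$.

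Let $L'$ be the analogue of $L_n$ for the output. If no cell runs out, then $\sqrt nL_n-\sqrt{n'}L'$ is the sum of $(A_i-\pi)e_i$ over the $o(n)$ unused records. These records are selected using strata and assignments only. The sum is thus conditionally centered, with conditional variance $o_p(n)$ by uniform integrability. Hence $L_n-L'=o_p(1)$. By Step 1, the law of the output under stratified rerandomization is within $o(1)$ of the measure with density $I\{\|L'\|^2<t\}/p_\infty$ relative to $\mathcal P_{n'}^{\rm sim}$.

\emph{Step 3: thinning.} Center the output covariates within strata, and standardize them to vectors $x_i$ with $\sum_ix_ix_i^\top=\mathbf I_q$. Under $\mathcal P_{n'}^{\rm sim}$, uniform integrability and \eqref{eq:K} give \eqref{eq:lind} with $\delta=(n'-m)/(2n')$. They also give $Q=\|L'\|^2+o_p(1)$ and $P_0(Q<t)\xrightarrow{p}p_\infty$. By the $L_1$ argument of Step 1, the measure in Step 2 is within $o(1)$ of the law of $n'$ records under the design $\mu_t'$ built from these $x_i$. The proof of (a) now applies.
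\end{proof}

\subsection{Efficient estimation with machine learning}

\begin{proof}[Proof of Theorem~\ref{thm:dml}]
Under the ideal law, the number retained is $n\{1+o_p(1)\}$ and is independent of the sequence of retained records. Assumption~\ref{as:dml} gives
\[
\sqrt n(\widehat\Delta-\Delta^*)=n^{-1/2}\sum_{i\text{ retained}}EIF(\bO_i)+o_p(1)\xrightarrow{d}N(0,V).
\]
By the proof of Corollary~\ref{cor:main}, the same holds under the design. It remains to bound the sum over the deleted individuals.

Write $EIF(\bO_i)=\epsilon_i(A_i)+b(\bX_i)$, where $b(\bX)=\sum_af_a'\{\eta_a(\bX)-E[Y(a)]\}$. Missingness at random gives $E[\epsilon_i(a)|\bX_i]=0$. Put $w(\bX_i)=\sum_aE[\epsilon_i(a)^2|\bX_i]$, which is integrable. Under the ideal law, and hence under the design,
\[
\sum_{i\text{ deleted}}b(\bX_i)=O_p(\sqrt{\delta n}),\qquad\sum_{i\text{ deleted}}w(\bX_i)=O_p(\delta n).
\]
The design and the rule are blind to outcomes. Given all covariates, assignments and deletions, the $\epsilon_i(A_i)$ are therefore independent and centered, with variances at most $w(\bX_i)$. Their sum over the deleted individuals is also $O_p(\sqrt{\delta n})$, which is $o_p(\sqrt n)$.
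\end{proof}

\begin{thebibliography}{99}
\bibitem[Armstrong(2022)]{armstrong} Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
\bibitem[Bai et~al.(2023)]{bai} Bai, Y., Liu, J., Shaikh, A. M., and Tabord-Meehan, M. (2023). On the efficiency of finely stratified experiments. arXiv:2307.15181.
\bibitem[Banerjee et~al.(2020)]{banerjee} Banerjee, A. V., Chassang, S., Montero, S., and Snowberg, E. (2020). A theory of experimenters: robustness, randomization, and balance. \emph{American Economic Review}, 110:1206--1230.
\bibitem[Brascamp and Lieb(1976)]{bl} Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{Journal of Functional Analysis}, 22:366--389.
\bibitem[Chen and Li(2026)]{chen} Chen, X. and Li, F. (2026). Asymptotic theory of rerandomization for survival analysis. arXiv:2604.23393.
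\bibitem[Chernozhukov et~al.(2018)]{dml} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21:C1--C68.
\bibitem[Cytrynbaum(2024)]{cyt24} Cytrynbaum, M. (2024). Finely stratified rerandomization designs. arXiv:2407.03279.
\bibitem[Cytrynbaum(2026)]{cyt26} Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.
\bibitem[Fill(1998)]{fill} Fill, J. A. (1998). An interruptible algorithm for perfect sampling via Markov chains. \emph{Annals of Applied Probability}, 8:131--162.
\bibitem[Han and Wang(2026)]{han} Han, T. and Wang, Y. (2026). Rerandomization for quantile treatment effects. arXiv:2601.12540.
\bibitem[Hoberg and Rothvoss(2019)]{hoberg} Hoberg, R. and Rothvoss, T. (2019). A Fourier-analytic approach for the discrepancy of random set systems. In \emph{Proceedings of SODA}.
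\bibitem[Joag-Dev and Proschan(1983)]{jp} Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables, with applications. \emph{Annals of Statistics}, 11:286--295.
\bibitem[Le~Cam(1986)]{lecam} Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.
\bibitem[Lei and Cand\`es(2021)]{lei} Lei, L. and Cand\`es, E. J. (2021). Conformal inference of counterfactuals and individual treatment effects. \emph{Journal of the Royal Statistical Society, Series B}, 83:911--938.
\bibitem[Li et~al.(2011)]{replay} Li, L., Chu, W., Langford, J., and Wang, X. (2011). Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. In \emph{Proceedings of WSDM}.
\bibitem[Li and Ding(2020)]{liding} Li, X. and Ding, P. (2020). Rerandomization and regression adjustment. \emph{Journal of the Royal Statistical Society, Series B}, 82:241--268.
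\bibitem[Li et~al.(2018)]{ldr} Li, X., Ding, P., and Rubin, D. B. (2018). Asymptotic theory of rerandomization in treatment--control experiments. \emph{Proceedings of the National Academy of Sciences}, 115:9157--9162.
\bibitem[Lubetzky and Sly(2016)]{lubetzky} Lubetzky, E. and Sly, A. (2016). Information percolation and cutoff for the stochastic Ising model. \emph{Journal of the American Mathematical Society}, 29:729--774.
\bibitem[Morgan and Rubin(2012)]{morgan} Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. \emph{Annals of Statistics}, 40:1263--1282.
\bibitem[Mukherjea et~al.(2006)]{mgf} Mukherjea, A., Rao, M., and Suen, S. (2006). A note on moment generating functions. \emph{Statistics \& Probability Letters}, 76:1185--1189.
\bibitem[\v{S}id\'ak(1967)]{sidak} \v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{Journal of the American Statistical Association}, 62:626--633.
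\bibitem[Stone(1965)]{stone} Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Annals of Mathematical Statistics}, 36:546--551.
\bibitem[Wager et~al.(2016)]{wager} Wager, S., Du, W., Taylor, J., and Tibshirani, R. J. (2016). High-dimensional regression adjustments in randomized experiments. \emph{Proceedings of the National Academy of Sciences}, 113:12673--12678.
\bibitem[B.~Wang and F.~Li(2024)]{source} Wang, B. and Li, F. (2024). Asymptotic inference with flexible covariate adjustment under rerandomization and stratified rerandomization. arXiv:2406.02834.
\bibitem[Y.~Wang and X.~Li(2022)]{wl22} Wang, Y. and Li, X. (2022). Rerandomization with diminishing covariate imbalance and diverging number of covariates. \emph{Annals of Statistics}, 50:3439--3465.
\bibitem[Y.~Wang and X.~Li(2025)]{wl25} Wang, Y. and Li, X. (2025). Asymptotic theory of the best-choice rerandomization using the Mahalanobis distance. arXiv:2312.02513.
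\bibitem[Zubkov and Serov(2013)]{zs} Zubkov, A. M. and Serov, A. A. (2013). A complete proof of universal inequalities for the distribution function of the binomial law. \emph{Theory of Probability and Its Applications}, 57:539--544.
\end{thebibliography}

\end{document}
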